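# EXACT ASYMPTOTIC BOUNDS FOR RISK IN ROBUST ESTIMATION OF QUANTUM STATES

Claude

*Autonomous unpublished manuscript*

A regular $k$-parameter family of quantum states is fitted to $n$ copies of a state which lies near the family but need not belong to it. The loss is the squared Bures distance between the fitted and actual states. For commuting states this is Hellinger loss, under which robustness is known to cost no efficiency. We determine the cost in general. For every $C\ge1$ we find the least constant $R(C)$ for which some measurement has risk at most $C$ times the squared distance to the model plus $(R(C)+o(1))/4n$, uniformly over Bures balls of radius $O(n^{-1/2})$. The Hilbert space may be infinite-dimensional, the states may be singular, and all joint measurements are allowed. The constant is the value of an explicit convex program, and it equals the Holevo bound when $C\ge2$. Unless the tangent space of the model splits in a specified way, no efficient estimator satisfies such an inequality with $C=1$, even with a larger remainder. Requiring $C=1$ multiplies the efficient risk by at most $(3+2\sqrt2)/4$. Both this constant and the constant 2 are sharp. In finite dimension, at an invertible state which is not maximally mixed, no locally quadratic distance reconciles efficiency and robustness for all models.

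*AMS subject classification.* Primary 62F35; secondary 62C20, 81P50.

*Key words and phrases.* Robust estimation, quantum states, Bures distance, Holevo bound, oracle inequalities, asymptotic minimax bounds.

## 1. Introduction

Must protection against a slightly wrong model be paid for when the model is right? Beran (1980) approached this question by judging an estimate through the Hellinger distance between the distribution it fits and the distribution which produced the data. Suppose the latter is at distance $bn^{-1/2}$ from a regular $k$-parameter model. Over compact sets of contamination directions, he showed that $n$ times the squared error of an efficient fit behaves like $b^2+\chi_k^2/4$, and that this cannot be improved in the minimax sense. Beran (1981) constructed corresponding estimators for full Hellinger balls. The approximation error enters with coefficient one, and the estimation error is the same as in a correctly specified model. In this sense robustness is free.

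Beran's formulation uses only a Hilbert space of square roots of probabilities. It therefore makes sense for quantum states, where Hellinger distance becomes the distance of Bures (1969). There is one new difficulty. The observables which best estimate different parameters need not commute, and measuring them together adds noise. An efficient procedure reduces this noise by adding to them other observables whose means the model declares to be known. If the model is wrong, the saving in variance returns as bias.

This paper determines the resulting exchange exactly. Write $\mathscr M=\{\rho_\theta\}$ for a regular model, $\sigma$ for the actual state, and $d$ for Bures distance. We find all pairs $(C,R)$ with $C\geq1$ for which an estimator $T_n$ can satisfy

$$
\mathbb E_\sigma d^2(\rho_{T_n},\sigma)\le C\,d^2(\sigma,\mathscr M)+\frac{R+o(1)}{4n} \tag{1.1}
$$

uniformly over balls of radius $O(n^{-1/2})$ about a point of the model (Theorems 1 and 2). We then characterize the models in which Beran's conclusion survives and find the largest possible price in the others (Theorem 3). Theorem 4 gives the least leading constant available to an efficient estimator. Theorem 5 treats contamination of known size. Theorem 6 shows that, in finite dimension, the conflict is not removed by choosing another locally quadratic distance.

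For correctly specified models the standard of efficiency is the bound of Holevo (1982). Its asymptotic theory has been developed by Hayashi and Matsumoto (2008), Kahn and Guţă (2009), Yamagata, Fujiwara and Gill (2013), Yang, Chiribella and Hayashi (2019), Fujiwara and Yamagata (2023), and Lahiry and Nussbaum (2024), among others. Fitting to a state outside the model is studied in learning theory, where the object is the order of the sample size or running time; see Bădescu and O'Donnell (2021) and Grewal et al. (2024). We know of no earlier determination of the optimal constants in (1.1).

## 2. The main results

Let $\mathscr H$ be a separable complex Hilbert space. A *state* is a nonnegative operator of trace one. An *observable* will always be a bounded self-adjoint operator. An estimator based on $n$ copies is a positive operator valued measure $M$ on the parameter space, acting on $\mathscr H^{\otimes n}$. Its outcome $T_n$ has distribution $\operatorname{tr}\sigma^{\otimes n}M(\cdot)$. This definition covers joint, adaptive and randomized measurements and the use of auxiliary systems.

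Let $\mathscr S$ be the space of Hilbert–Schmidt operators on $\mathscr H$, and put

$$
\langle x,y\rangle=\operatorname{tr}x^*y,\qquad (x,y)=\operatorname{Re}\langle x,y\rangle .
$$

Orthogonality refers to the real inner product unless it is called complex. A prime denotes the real adjoint of a real-linear map. For such maps, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms.

A *root* of a state $\rho$ is an element $\psi\in\mathscr S$ with $\psi\psi^*=\rho$. The Bures distance $d(\rho,\sigma)$ is the infimum of $\|\psi-\phi\|$ over roots $\psi$ of $\rho$ and $\phi$ of $\sigma$. We use the following standard facts (Bures (1969), Uhlmann (1976)). The function $d$ is a metric, the infimum is unchanged if one root is held fixed, and

$$
d^2\le2,\qquad \|\rho-\sigma\|_1\le2d(\rho,\sigma),\qquad d(\rho^{\otimes n},\sigma^{\otimes n})\le n^{1/2}d(\rho,\sigma). \tag{2.1}
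$$

Given a root $\psi$ of $\rho$, define, with $X$ and $Y$ ranging over observables,

$$
\begin{aligned}
V&=\text{closure of }\{X\psi:\operatorname{tr}\rho X=0\},\\
W&=\text{closure of }\{i\psi Y:\operatorname{tr}\psi^*\psi Y=0\},\\
\mathscr N&=\{u\in\mathscr S:\psi^*u=0,\ u\psi^*=0\}.
\end{aligned}
$$

Proposition 1 below shows that $\mathscr S=\mathbb C\psi\oplus V\oplus W\oplus\mathscr N$. To first order, a displacement in $V$ changes the state, while a displacement in $W$ changes only its root. A displacement in $\mathscr N$ is the analogue of adding a singular component to a probability.

**Assumption 1.** The set $\Theta\subset R^k$ is open, and $\theta\to\rho_\theta$ is a homeomorphism of $\Theta$ onto $\mathscr M$ with the metric $d$.

**Assumption 2.** Each $\theta\in\Theta$ has a neighborhood on which there is a continuously differentiable map $t\to\psi_t\in\mathscr S$, with $\psi_t$ a root of $\rho_t$. Form $V,W,\mathscr N$ at $\psi=\psi_\theta$. The partial derivatives of $\psi_t$ at $\theta$ are orthogonal to $\mathscr N$, and their projections $e_1,\dots,e_k$ on $V$ are linearly independent.

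Assumption 2 is continuous differentiability in quadratic mean with nonsingular information. Orthogonality to $\mathscr N$ is automatic if $\rho_\theta$ is injective, or if $\psi_t=U_t\psi$ with $U_t$ unitary. In finite dimension the assumption holds, with $\psi_t=\rho_t^{1/2}$, for every continuously differentiable family of constant rank whose partial derivatives are independent. Both assumptions are in force in Theorems 1 to 5.

When working at a fixed $\theta$, we change coordinates linearly so that the $e_j$ are orthonormal. Let $L:R^k\to V$ have columns $e_j$, and let $\mathscr T$ be its range, the tangent space. Holevo's commutation operator $D$ on $V$ is defined here by

$$
(x,Dy)=\operatorname{Im}\langle x,y\rangle .
$$

It is skew and has norm at most one. For a real-linear map $A:R^k\to V$, put

$$
G(A)=\operatorname{tr}A'A+\|A'DA\|_1 ,
$$

and define

$$
\begin{aligned}
H_\theta&=\min\{G(A):L'A=I\},\\
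R_\theta(C)&=\min\{G(A):L'A=I,\ \|A\|^2\le C\},\qquad C\ge1 .
\end{aligned}\tag{2.2}
$$

These numbers do not depend on the roots chosen, because $\langle X\psi,Y\psi\rangle=\operatorname{tr}\rho_\theta XY$ and $2(X\psi,e_j)=\partial_j\operatorname{tr}\rho_\theta X$. The first is the Holevo bound for the loss $4d^2$. The second adds a bound on sensitivity, in the manner of Hampel (1974).

Finally, let

$$
\Delta_n(T_n,\sigma;C)=4n\big[\mathbb E_\sigma d^2(\rho_{T_n},\sigma)-C\,d^2(\sigma,\mathscr M)\big],
$$

and let $B_n(\theta,c)$ be the set of all states $\sigma$ with $d(\sigma,\rho_\theta)\le cn^{-1/2}$. We call $\Delta_n(T_n,\sigma;1)$ the *regret*. All proofs for this section are in Section 4.

**THEOREM 1.** *For every $\theta\in\Theta$ and $C\ge1$,*

$$
\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\sigma\in B_n(\theta,c)}\Delta_n(T_n,\sigma;C)\ge R_\theta(C). \tag{2.3}
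$$

**THEOREM 2.** *Let $C\ge1$ and let $r_n\to0$. There are numbers $C_n\to C$ and estimators $T_n$, not depending on $\theta$, such that for every $\theta\in\Theta$,*

$$
\limsup_{n\to\infty}\ \sup_{d(\sigma,\rho_\theta)\le r_n}\Delta_n(T_n,\sigma;C_n)\le R_\theta(C). \tag{2.4}
$$

*In particular, equality holds in (2.3).*

The radii $r_n$ may decrease arbitrarily slowly. Nothing is assumed about the rank of $\sigma$ or the direction in which it departs from the model.

The next theorem describes the curve $R_\theta$. Let $\beta_1,\dots,\beta_k\in[0,1]$ be the singular values of $L'DL$, and let $C_\theta$ be the least $C\geq1$ with $R_\theta(C)=H_\theta$.

**THEOREM 3.**

(i) *The function $R_\theta$ is continuous and nonincreasing, $R_\theta(1)=\sum_j(1+\beta_j)$, and $C_\theta\le2$.*

(ii) *$C_\theta=1$ if and only if $\mathscr T$ is the orthogonal sum of a $D$-invariant subspace and a subspace on which $\operatorname{Im}\langle\cdot,\cdot\rangle$ vanishes. Either summand may be zero.*

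(iii) *Put $s_j=\min\{(C-1)^{1/2},\ \beta_j/(1+(1-\beta_j^2)^{1/2})\}$. Then*

$$
R_\theta(C)\ge\sum_{j=1}^k\big[(1+\beta_j)^{1/2}-s_j(1-\beta_j)^{1/2}\big]^2, \tag{2.5}
$$

*with equality if $\rho_\theta$ has rank one.*

(iv) *$R_\theta(1)\le\frac14(3+2\sqrt2)H_\theta$. Neither this constant nor the constant 2 in* (i) *can be lowered.*

Call $\{T_n\}$ *efficient at $\theta$* if, for every $c$,

$$
\limsup_n\ \sup_{\sigma\in B_n(\theta,c)\cap\mathscr M}4n\,\mathbb E_\sigma d^2(\rho_{T_n},\sigma)\le H_\theta .
$$

Theorem 1 leaves open the possibility of an efficient estimator whose regret is merely bounded off the model. One might try to build it by testing the model first. This cannot be done when $C_\theta>1$.

**THEOREM 4.** *Suppose $\{T_n\}$ is efficient at $\theta$, $C\ge1$, and*

$$
\sup_c\ \limsup_n\ \sup_{\sigma\in B_n(\theta,c)}\Delta_n(T_n,\sigma;C)<\infty. \tag{2.6}
$$

*Then $C\ge C_\theta$.*

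By Theorem 2, the value $C_\theta$ is attained by an estimator which is efficient at $\theta$.

Suppose next that a bound on the contamination is known. For $b\ge0$, let $K_\theta^-(b)$ be the left side of (2.3) with $C=1$ and with the supremum restricted by $4nd^2(\sigma,\mathscr M)\le b^2$. Define $K_\theta^+(b)$ in the same way with $\limsup$. Put

$$
J_\theta(b)=\min_{1\le C\le2}\,[R_\theta(C)+(C-1)b^2].
$$

**THEOREM 5.** *There is a universal constant $\kappa$ such that, for every $b\ge0$,*

$$
\max\{J_\theta(b/\pi),\ J_\theta(b)-\kappa k^{3/4}\}\le K_\theta^-(b)\le K_\theta^+(b)\le J_\theta(b). \tag{2.7}
$$

At $b=0$ this says that $H_\theta$ is the exact local asymptotic minimax risk within the model, under Assumptions 1 and 2 alone. If $C_\theta>1$, the minimax regret exceeds $H_\theta$ for every $b>0$. It tends to $R_\theta(1)$ as $b\to\infty$. We do not obtain its exact value for general fixed $b$ and $k$. Since $J_\theta(b)\ge k$, however, (2.7) determines it with relative error $O(k^{-1/4})$, uniformly over models and radii.

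Many quantum distances reduce locally to Hellinger distance on commuting states, so one might suspect that the wrong one has been chosen. The last theorem covers, among others, relative entropy, $\|\sigma_1^{1/2}-\sigma_2^{1/2}\|^2$, and squared Hilbert–Schmidt distance.

**THEOREM 6.** *Let $\mathscr H$ be finite-dimensional, and let $\rho$ be an invertible state which is not a multiple of the identity. Let $\ell\ge0$ be a measurable function of two states such that*

$$
\ell(\sigma_1,\sigma_2)=(1+o(1))\,g(\sigma_1-\sigma_2)\quad\text{as }\sigma_1,\sigma_2\to\rho,
$$

*where $g$ is a positive definite quadratic form on the traceless self-adjoint matrices. Then there is a model satisfying Assumptions 1 and 2, with $k\le2$ and $\rho_0=\rho$, for which*

$$
\begin{aligned}
&\lim_{c\to\infty}\liminf_n\inf_{T_n}\sup_{\sigma\in B_n(0,c)}4n\big[\mathbb E_\sigma\ell(\rho_{T_n},\sigma)-\inf_t\ell(\rho_t,\sigma)\big]\\
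&\qquad>\lim_{c\to\infty}\limsup_n\inf_{T_n}\sup_{\sigma\in B_n(0,c)\cap\mathscr M}4n\,\mathbb E_\sigma\ell(\rho_{T_n},\sigma).
\end{aligned}\tag{2.8}
$$

The two ends of the curve $R_\theta$ are connected with earlier work in three ways.

(i) The quantity $\sum(1+\beta_j)$ is a known upper bound for $H_\theta$ (Carollo et al. (2019), Tsang, Albarelli and Datta (2020)). It can also be read as a Holevo bound with unrestricted nuisance parameters, a setting treated in the latter paper and by Yang, Chiribella and Hayashi (2019).

(ii) For $C\ge2$, the right side of (2.5) is Matsumoto's (2002) formula for pure-state models.

(iii) The two kinds of summand in Theorem 3(ii) are the $D$-invariant and the asymptotically classical models in the classification of Suzuki (2019).

**Example 1.** Suppose the states of the model commute, or that $k=1$. Then every $\beta_j$ is zero and $R_\theta(C)=k$. At distance $bn^{-1/2}$ from the model, the bound on $n\mathbb Ed^2$ is $k/4+b^2$. This is the value in formula (2.24) of Beran (1980). Here the actual state need not commute with the model.

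**Example 2.** Let $\mathscr H=\mathbb C^2$, let $\rho_\theta$ have eigenvalues $(1\pm r)/2$ with $0<r<1$, and let $k=2$. Let $\alpha\in(0,\pi/2)$ be the angle in $V$ between $\mathscr T$ and the plane of directions which preserve the eigenvalues. Then

$$
R_\theta(C)=2+s^2+2r(\cos\alpha-s\sin\alpha),\qquad s=\min\{(C-1)^{1/2},\ r\sin\alpha,\ \cot\alpha\}.
$$

So the conflict is present at every such angle. For large $C$ the formula gives the qubit Holevo bound, which was found in closed form by Suzuki (2016).

**Example 3.** Let $\omega_0,\omega_1,\omega_2$ be orthonormal and let $0<\beta<1$. For $t$ near zero, let $\rho_t$ be the projection on the vector

$$
\omega_0+t_1\omega_1+t_2\big(i\beta\omega_1+(1-\beta^2)^{1/2}\omega_2\big).
$$

At $t=0$,

$$
R_0(1)=2(1+\beta),\qquad H_0=\frac4{1+(1-\beta^2)^{1/2}},\qquad C_0=\frac2{1+(1-\beta^2)^{1/2}} .
$$

The choice $\beta=2^{-1/2}$ gives equality in Theorem 3(iv). As $\beta\to1$, the gain $R_0(1)-H_0$ from trusting the model tends to zero, while $C_0\to2$. An efficient estimator can therefore be forced nearly to double the approximation error in return for an arbitrarily small saving in variance.

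These results also bear on the question of what is estimated outside the model. To first order, the estimators of Theorem 2 are centered at the projection $LA'$ of the actual state on the model. This projection is orthogonal only if $A=L$. In the commuting case the orthogonal projection is also the easiest one to estimate. In general an oblique projection can be estimated more accurately, and $R_\theta$ records how much accuracy each degree of obliqueness buys.

## 3. Ancillary results

Proposition 1 describes the local geometry of $d$. Propositions 2 and 3 are the tools for the lower bounds, and Proposition 4 supplies the measurement for the upper bounds.

Fix a root $\psi$ of a state $\rho$. Write $x_V$ for the projection of $x$ on $V$. When $(x,\psi)=0$, let $\sigma[x]$ be the state with root $(\psi+x)/\|\psi+x\|$. If $\phi_1,\phi_2$ are roots of $\sigma_1,\sigma_2$ and $X$ is an observable, then

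$$
\operatorname{tr}(\sigma_1-\sigma_2)X=(X(\phi_1+\phi_2),\ \phi_1-\phi_2). \tag{3.1}
$$

**PROPOSITION 1.** *There is an orthogonal decomposition $\mathscr S=\mathbb C\psi\oplus V\oplus W\oplus\mathscr N$. The spaces $V\oplus W$ and $\mathscr N$ are complex subspaces. Uniformly for $x,y$ in a bounded subset of a finite-dimensional subspace of $Ri\psi\oplus V\oplus W$,*

$$
\lim_{s\downarrow0}s^{-1}d(\sigma[sx],\sigma[sy])=\|x_V-y_V\|. \tag{3.2}
$$

*Under Assumption 2, with $\psi=\psi_\theta$, as $t\to0$,*

$$
d(\rho_{\theta+t},\sigma[Lt])=o(|t|),\qquad d(\rho_{\theta+t},\rho_\theta)=(1+o(1))|t|. \tag{3.3}
$$

**PROOF.** The number $\operatorname{tr}\psi^*X\psi Y$ is real, so $X\psi$ is orthogonal to $i\psi Y$. The other orthogonality relations are immediate. Suppose $u$ is orthogonal to every $X\psi$ and every $i\psi Y$. Then $u\psi^*$ is skew-adjoint and $\psi^*u$ is self-adjoint. Hence

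$$
\|\psi^*u\|^2=\operatorname{tr}(\psi^*u)^2=\operatorname{tr}(u\psi^*)^2=-\|u\psi^*\|^2,
$$

and $u\in\mathscr N$. This proves the decomposition. The space $V\oplus W$ is complex because its orthogonal complement is.

For (3.2), the functions of $(x,y)$ on the left are uniformly Lipschitz, so pointwise convergence suffices. Choose $Y$ so that $i\psi Y$ is within $\eta$ of $(x-y)-(x-y)_V$. Multiplying the given root of $\sigma[sy]$ on the right by $e^{isY}$ produces the root $\psi+s(y+i\psi Y)+O(s^2)$. The upper limit in (3.2) is therefore at most $\|x_V-y_V\|+\eta$.

In the other direction, (3.1) gives

$$
|\operatorname{tr}(\sigma_1-\sigma_2)X|\le\big[(\operatorname{tr}\sigma_1X^2)^{1/2}+(\operatorname{tr}\sigma_2X^2)^{1/2}\big]\,d(\sigma_1,\sigma_2).
$$

Thus the lower limit is at least $(X\psi,x-y)/\|X\psi\|$. The supremum of this over $X$ with $\operatorname{tr}\rho X=0$ is $\|x_V-y_V\|$.

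Finally, $\psi_{\theta+t}=\psi+\sum t_j\partial_j\psi_\theta+o(|t|)$. The derivatives are orthogonal to $\psi$ and to $\mathscr N$, so (3.3) follows from (3.2). ∎

We extend $G$ to $k$-tuples $u=(u_1,\dots,u_k)$ in any complex Hilbert space, identifying a map $A$ with its columns. Let $Z(u)$ be the matrix $(\langle u_j,u_l\rangle)$. For a real skew $k\times k$ matrix $B$ with $\|B\|\le1$, put

$$
q_B(u)=\sum_{j,l}(I-iB)_{jl}\langle u_j,u_l\rangle=\sum_j\|u_j\|^2+\sum_{j,l}B_{jl}\operatorname{Im}\langle u_j,u_l\rangle .
$$

Then

$$
G(u)=\operatorname{tr}Z(u)+\|\operatorname{Im}Z(u)\|_1=\max_Bq_B(u). \tag{3.4}
$$

Since $0\le I-iB\le2I$, each $q_B(u)$ is the squared norm of a complex-linear image of $u$. This has three consequences.

* $G^{1/2}$ is a norm, and $\sum\|u_j\|^2\le G(u)\le2\sum\|u_j\|^2$. In particular $G$ is convex and weakly lower semicontinuous, and the minima in (2.2) are attained.
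* $Z(u)\le Z(v)$ implies $G(u)\le G(v)$.
* If $Z(u)\le K$ with $K$ real and symmetric, then $G(u)\le\operatorname{tr}K$.

Now let $F$ be a finite-dimensional real subspace of $V\oplus W$. For $x\in F$ write

$$
\chi=\psi+\frac{x}{2n^{1/2}},\qquad \phi=\chi/\|\chi\|,\qquad\Phi=\phi^{\otimes n},\qquad\sigma_n(x)=\phi\phi^* .
$$

For $v\in\mathscr S$, let

$$
\iota v=n^{-1/2}\sum_{r=1}^n\phi^{\otimes(r-1)}\otimes v\otimes\phi^{\otimes(n-r)} .
$$

The map $\iota$ is an isometry on the complex orthogonal complement of $\phi$, and $\iota\phi=n^{1/2}\Phi$.

Consider a sequence of measurements $M$ on $n$ copies, with outcomes $S\in R^k$ bounded uniformly in $n$. Let $m(x)$ and $\Sigma(x)$ be the mean and covariance of $S$ under $\sigma_n(x)$. Put

$$
M_j=\int s_j\,M(ds),\qquad\xi_j=(M_j-m_j(x))\Phi .
$$

**PROPOSITION 2.** *There are uniformly bounded vectors $u_j=u_j(x)\in\mathscr S$, continuous in $x$, such that $\langle\xi_j,\iota v\rangle=\langle u_j,v\rangle$ for all $v\in\mathscr S$, and*

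$$
G(u)\le G(\xi)\le\operatorname{tr}\Sigma(x). \tag{3.5}
$$

*Uniformly for bounded $x\in F$, as $n\to\infty$,*

$$
(u_j,w)\to0\quad\text{for each }w\in\mathbb C\psi\oplus W,\qquad
\partial_wm_j(x)-(u_j,w)\to0\quad\text{for each }w\in F. \tag{3.6}
$$

**PROOF.** Take $u_j=\iota^*\xi_j$. Since $\langle\xi_j,\Phi\rangle=0$, we have $\langle u_j,\phi\rangle=0$. Thus $u_j$ is the image of $\xi_j$ under the adjoint of an isometry, and $Z(u)\le Z(\xi)$. For a bounded complex function $f$, the operator Schwarz inequality states that $(\int f\,dM)^*(\int f\,dM)\le\int|f|^2dM$. Applied to complex linear combinations of the $s_j-m_j$, it gives $Z(\xi)\le\Sigma(x)$. This proves (3.5) and boundedness.

For an observable $Y$, we have $\iota(\phi Y)=\Phi Y_n$ with $Y_n$ self-adjoint. Therefore

$$
\langle u_j,\phi Y\rangle=\operatorname{tr}\Phi^*(M_j-m_j)\Phi Y_n
$$

is real, that is, $(u_j,i\phi Y)=0$. Since $\phi\to\psi$ uniformly, the first part of (3.6) follows by approximation. For the second part,

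$$
\partial_wm_j=2(\xi_j,\partial_w\Phi)=(u_j,\,2n^{1/2}\partial_w\phi),
$$

and $2n^{1/2}\partial_w\phi\to w$ uniformly. ∎

Call a probability density $p$ on a finite-dimensional subspace $F\subset V$ a *regular prior* if $p^{1/2}$ is Lipschitz with compact support. Its information operator is given by $(w,I_pw)=4\int(\partial_wp^{1/2})^2$. Let $\Gamma_p$ be $I_p^{-1}$ on $F$ and zero on the orthogonal complement.

The next result is an inequality of van Trees type; compare Gill and Levit (1995) and, for quantum models, Gill and Guţă (2013). Here the prior lives on the scale $n^{-1/2}$, so its information contributes to the limit.

**PROPOSITION 3.** *For every regular prior $p$, every real-linear $A_0:R^k\to V$, and every uniformly bounded sequence of outcomes $S$,*

$$
\liminf_n\int\mathbb E_{\sigma_n(x)}|S-A_0'x|^2\,p(dx)\ \ge\ \inf_{A:R^k\to V}\big[G(A)+\operatorname{tr}(A-A_0)'\Gamma_p(A-A_0)\big].
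$$

**PROOF.** Pass to a subsequence which realizes the lower limit and along which each $\int u_j\,dp$ converges weakly, say to $\bar u_j$. By (3.6) and Proposition 1, $\bar u_j\in V\oplus\mathscr N$. Let $A$ have columns $a_j=(\bar u_j)_V$. The spaces $V$ and $\mathscr N$ are complex-orthogonal, so $Z(A)\le Z(\bar u)$. Convexity, lower semicontinuity and (3.5) give

$$
G(A)\le\liminf\int\operatorname{tr}\Sigma\,dp .
$$

Let $a_{0j}$ be the columns of $A_0$, and put $b_j(x)=m_j(x)-(a_{0j},x)$. Integration by parts and the Cauchy–Schwarz inequality give, for $w\in F$,

$$
\Big|\int\partial_wb_j\,dp\Big|^2\le(w,I_pw)\int b_j^2\,dp. \tag{3.7}
$$

By (3.6), the integral on the left tends to $(a_j-a_{0j},w)$. Maximizing over $w$ yields

$$
\liminf\int b_j^2\,dp\ge(a_j-a_{0j},\ \Gamma_p(a_j-a_{0j})).
$$

Add the bounds for variance and squared bias. ∎

The auxiliary system in the next construction is Holevo's device. The use of Gaussian pointers for joint measurement goes back to Arthurs and Kelly (1965).

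**PROPOSITION 4.** *Let $X_1,\dots,X_k$ be observables with $\operatorname{tr}\rho X_j=0$, and put $\mu_j(\sigma)=\frac12\operatorname{tr}\sigma X_j$. For every $\eta>0$ there are $r>0$ and measurements on $n$ copies with outcomes $\hat\mu$ such that, uniformly over $d(\sigma,\rho)\le r$,*

$$
|\mathbb E_\sigma\hat\mu-\mu(\sigma)|=O(n^{-1}),\qquad
4n\,\mathbb E_\sigma|\hat\mu-\mu(\sigma)|^2\le G(X_1\psi,\dots,X_k\psi)+\eta+o(1).
$$

**PROOF.** Let $Z=(\operatorname{tr}\rho X_jX_l)$, $\Omega=\operatorname{Im}Z$ and $|\Omega|=(\Omega'\Omega)^{1/2}$. The matrix $|\Omega|-i\Omega$ is nonnegative, so it is the Gram matrix of vectors $w_j\in\mathbb C^k$. Attach to each copy the system $\mathbb C\omega\oplus\mathbb C^k$ in the pure state given by the unit vector $\omega$. Replace $X_j$ by

$$
X_j\otimes1+1\otimes(w_j\omega^*+\omega w_j^*).
$$

The means $\mu_j(\sigma)$ do not change, and $Z$ becomes $\operatorname{Re}Z+|\Omega|$. This matrix is real, and its trace is the original value of $G$. We may therefore assume that $\operatorname{tr}\rho[X_l,X_j]=0$ for all $j,l$.

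Let $F_j$ be $n^{-1/2}$ times the sum of $X_j$ over the $n$ copies. For $s>0$, put

$$
K_j(y)=(2\pi s^2)^{-1/4}\exp\{-(y-F_j)^2/4s^2\}.
$$

Use the measurement whose density at $y\in R^k$ is $K^*K$, where $K=K_k(y_k)\cdots K_1(y_1)$. Set $\hat\mu=y/2n^{1/2}$. By Plancherel's theorem, for every state $\tau$ on $n$ copies,

$$
\int K_l(y)\tau K_l(y)\,dy=\mathbb E\,e^{-i\zeta_lF_l}\tau e^{i\zeta_lF_l},\qquad\zeta_l\sim N(0,1/4s^2).
$$

The unitary on the right is a tensor power. Hence the marginal law of $y_j$ can be generated as follows. Draw independent $\zeta_1,\dots,\zeta_{j-1}$. Conjugate $\sigma$ successively by the unitaries $\exp(-in^{-1/2}\zeta_lX_l)$, $l<j$, and call the result $\sigma_\zeta$. Measure $F_j$ in $\sigma_\zeta^{\otimes n}$ and add independent $N(0,s^2)$ noise.

Taylor expansion gives, with constants depending only on $k$ and the operator norms of the $X_l$,

$$
\begin{aligned}
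n^{1/2}\operatorname{tr}(\sigma_\zeta-\sigma)X_j&=\sum_{l<j}\zeta_l\operatorname{tr}\sigma\,i[X_l,X_j]+O(n^{-1/2}|\zeta|^2),\\
\operatorname{tr}\sigma_\zeta X_j^2&=Z_{jj}+O(r+n^{-1/2}|\zeta|).
\end{aligned}
$$

The first line and $\mathbb E\zeta=0$ give the bound on the bias. By (2.1), the coefficients of the $\zeta_l$ are $O(r)$. Therefore

$$
\mathbb E(y_j-n^{1/2}\operatorname{tr}\sigma X_j)^2\le Z_{jj}+s^2+O(r+r^2/s^2)+o(1).
$$

Choose first $s$ and then $r$ small. ∎

## 4. Proofs of the main results

Fix $\theta$ and $\psi=\psi_\theta$. Write $x^\perp$ for the projection of $x$ on $V\ominus\mathscr T$. Let $\mathscr A$ be the set of maps $A:R^k\to V$ with $L'A=I$. Each $A\in\mathscr A$ equals $L+N$, where $N$ has range in $V\ominus\mathscr T$. Thus

$$
A'A=I+N'N,\qquad\|A\|^2=1+\|N\|^2 .
$$

We first reduce the loss to a quadratic one. Given $c>0$ and $T_n$, put $S=2n^{1/2}(T_n-\theta)$ if this vector has length at most $6c$, and $S=0$ otherwise. Let $x$ range over the ball $\|x\|\le c$ of a finite-dimensional subspace of $V\oplus W$. Uniformly in $x$ and in the value of $T_n$,

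$$
2n^{1/2}d(\rho_{T_n},\sigma_n(x))\ge\|LS-x_V\|-o(1).
$$

In the first case this follows from (3.2) and (3.3). In the second, (3.3) and Assumption 1 give $2n^{1/2}d(\rho_{T_n},\rho_\theta)\ge3c$ for large $n$, and the triangle inequality applies. Equality holds asymptotically when $T_n=\theta+L'x/2n^{1/2}$. Hence $4nd^2(\sigma_n(x),\mathscr M)\to\|x^\perp\|^2$ uniformly, and

$$
\Delta_n(T_n,\sigma_n(x);C)\ge\mathbb E_{\sigma_n(x)}|S-L'x|^2-(C-1)\|x^\perp\|^2-o(1). \tag{4.1}
$$

If $x\in\mathscr T\oplus W$, then $\sigma_n(x)$ is within $o(n^{-1/2})$ of the model state with parameter $\theta+L'x/2n^{1/2}$. By (2.1) and the boundedness of $S$, that model state may then replace $\sigma_n(x)$ on the left of (4.1).

**PROOF OF THEOREM 1.** For a nonnegative operator $\Gamma$ of finite rank with range in $V\ominus\mathscr T$, define

$$
f(\Gamma)=\min_{A\in\mathscr A}\,[G(A)+\operatorname{tr}N'\Gamma N].
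$$

Then $f(\Gamma)\le G(L)\le2k$. Also $f(\tilde\Gamma)\ge sf(\Gamma)$ whenever $\tilde\Gamma\ge s\Gamma$ and $0\le s\le1$.

Let $p$ be a regular prior on a subspace of $V\ominus\mathscr T$, possibly the zero subspace. Let $p_\tau$ be a regular prior on $\mathscr T$ with information $\tau^{-1}I$. Proposition 3, applied to $p_\tau\times p$ with $A_0=L$, gives the bound

$$
\inf_A\,[G(A)+\tau\|L'A-I\|_2^2+\operatorname{tr}A'\Gamma_pA].
$$

These infima are at most $2k$. Their near-minimizers are bounded, and every weak limit point as $\tau\to\infty$ lies in $\mathscr A$. So the infima tend to $f(\Gamma_p)$. By (4.1),

$$
\liminf_{\tau\to\infty}\liminf_n\inf_{T_n}\int\Delta_n(T_n,\sigma_n(x);C)\,d(p_\tau\times p)\ \ge\ f(\Gamma_p)-(C-1)\int\|v\|^2p(dv). \tag{4.2}
$$

Take for $p$ the $N(0,\Gamma)$ density, smoothly cut off at a large radius. As the radius increases, $\Gamma_p\to\Gamma$ and the second moment tends to $\operatorname{tr}\Gamma$. The left side of (2.3) is therefore at least

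$$
\sup_\Gamma\ \min_{A\in\mathscr A}\,[G(A)+\operatorname{tr}N'\Gamma N-(C-1)\operatorname{tr}\Gamma].
$$

The minimum may be restricted to the weakly compact convex set on which $G\le2k$. The expression is convex and weakly lower semicontinuous in $A$, and affine in $\Gamma$. By the minimax theorem (Sion (1958)), the two operations may be interchanged. The supremum over $\Gamma$ is then $G(A)$ if $\|N\|^2\le C-1$, and is infinite otherwise. The resulting value is $R_\theta(C)$. ∎

**PROOF OF THEOREM 2.** We first prove a local statement. *Given $\theta$ and $\epsilon>0$, there are $r>0$ and estimators such that, for all large $n$,*

$$
\sup_{d(\sigma,\rho_\theta)\le r}\Delta_n(T_n,\sigma;C+\epsilon)\le R_\theta(C)+\epsilon. \tag{4.3}
$$

Let $A=L+N$, with columns $a_j$, attain $R_\theta(C)$. Let $\eta>0$ be small. The constants in $O(\eta)$ below depend only on $k$ and $C$.

Replacing $\psi_t$ by $\psi_t\exp\{-i\sum(t-\theta)_jY_j\}$ for suitable observables $Y_j$, we may assume $\|\partial_j\psi_\theta-e_j\|\le\eta$. Choose observables $X_j$ with mean zero under $\rho_\theta$ and $\|X_j\psi-a_j\|\le\eta$. Define $\mu$ as in Proposition 4. Choose a closed ball $U\subset\Theta$ about $\theta$ on which

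$$
\|\partial_j\psi_t-e_j\|\le2\eta,\qquad\|X_j\psi_t-a_j\|\le2\eta .
$$

On $U$, the derivative of $t\to\mu(\rho_t)$ has entries $(X_j\psi_t,\partial_l\psi_t)$ and so equals $I+O(\eta)$. The inverse of this map is therefore Lipschitz with constant $1+O(\eta)$. Extend the inverse to $R^k$ with the same constant by Kirszbraun's theorem, and compose it with the projection on $U$. Let $T_n$ be the value of the resulting map at $\hat\mu$. Then

$$
|T_n-t|\le(1+O(\eta))\,|\hat\mu-\mu(\rho_t)|\quad\text{for every }t\in U. \tag{4.4}
$$

Let $d(\sigma,\rho_\theta)\le r$ and $b=d(\sigma,\mathscr M)$. By Assumption 1, if $r$ is small, this distance is attained at a point $t_0$ whose ball of radius $2r$ lies in $U$. Choose a root $\psi_{t_0}+z$ of $\sigma$ with $\|z\|^2\le(1+\eta^2)b^2$. For $t\in U$,

$$
b\le d(\rho_t,\sigma)\le\|z-L(t-t_0)\|+O(\eta)|t-t_0|. \tag{4.5}
$$

Taking $t=t_0+L'z$ and squaring gives $|L'z|^2\le\eta^2b^2+O(\eta)b|L'z|$. Thus $|L'z|=O(\eta)b$. Returning to (4.5), we obtain

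$$
d^2(\rho_t,\sigma)\le(1+O(\eta))(b^2+|t-t_0|^2),\qquad t\in U. \tag{4.6}
$$

Decrease $r$ so that Proposition 4 applies and so that $r$ times the operator norm of each $X_j$ is at most $\eta$. By (3.1),

$$
\mu_j(\sigma)-\mu_j(\rho_{t_0})=(X_j\psi_{t_0},z)+\tfrac12(X_jz,z)=(a_j,z)+O(\eta)b .
$$

Hence $\mu(\sigma)-\mu(\rho_{t_0})=N'z+O(\eta)b$. The squared length of this vector is at most $(C-1+O(\eta))b^2$. Its cross term with the $O(n^{-1})$ bias of $\hat\mu$ is at most $O(\eta)b^2+o(n^{-1})$. Proposition 4 now gives

$$
4n\,\mathbb E_\sigma|\hat\mu-\mu(\rho_{t_0})|^2\le(C-1+O(\eta))\,4nb^2+R_\theta(C)+O(\eta)+o(1).
$$

Together with (4.4) and (4.6), this proves (4.3).

Next we show that $t\to R_t(C)$ is upper semicontinuous. Suppose $\|N\|^2\le C+\epsilon-1$. Rescaling $N$ to have norm at most $(C-1)^{1/2}$ moves it by at most $(k\epsilon)^{1/2}$ in $\|\cdot\|_2$. Hence, for every $t$,

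$$
R_t(C)^{1/2}\le R_t(C+\epsilon)^{1/2}+(2k\epsilon)^{1/2}. \tag{4.7}
$$

For $t$ near $\theta$, Theorem 1 at $t$ and (4.3) imply $R_t(C+\epsilon)\le R_\theta(C)+\epsilon$. With (4.7), this gives upper semicontinuity.

It remains to remove the dependence on $\theta$. Let the compact sets $\Theta_m$ increase to $\Theta$, and fix $m$. Apply (4.3) with $\epsilon=1/m$ at each point of $\Theta_m$, using radii at most $1/m$. Select finitely many points $\theta_i$, with radii $r^{(i)}$, such that the open Bures balls of radii $r^{(i)}/2$ cover the image of $\Theta_m$. Put $\delta=\min_ir^{(i)}/4$.

By compactness, there are finitely many projections $P_l$ and a number $\gamma>0$ such that, for $t,\tilde t\in\Theta_m$,

$$
d(\rho_t,\rho_{\tilde t})\ge\delta\quad\text{implies}\quad\max_l|\operatorname{tr}(\rho_t-\rho_{\tilde t})P_l|>4\gamma .
$$

Measure each $P_l$ on its own group of $\lfloor n^{1/2}\rfloor$ copies. Let $\hat t\in\Theta_m$ minimize the largest discrepancy between the observed frequencies and the values $\operatorname{tr}\rho_tP_l$. Choose $i$ with $d(\rho_{\hat t},\rho_{\theta_i})<r^{(i)}/2$, and apply the $i$th local estimator to the remaining copies.

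Suppose $\theta\in\Theta_m$ and $d(\sigma,\rho_\theta)\le\delta_m=\min(\delta,\gamma/2)$. By Hoeffding's inequality, $d(\rho_{\hat t},\rho_\theta)<\delta$ except on an event of probability $o(n^{-1})$, uniformly. Outside that event, both $\sigma$ and $\rho_\theta$ are within $r^{(i)}$ of $\rho_{\theta_i}$. Since $d^2\le2$, there is an $n_m$ such that, for $n\ge n_m$,

$$
\Delta_n(T_n,\sigma;C+1/m)\le\sup\{R_t(C):d(\rho_t,\rho_\theta)\le1/m\}+2/m .
$$

Let $m=m(n)\to\infty$ so slowly that eventually $n\ge n_m$ and $r_n\le\delta_m$. This proves (2.4). For the last assertion, take $n^{1/2}r_n\to\infty$. On $B_n(\theta,c)$, replacing $C_n$ by $C$ changes $\Delta_n$ by at most $4c^2|C_n-C|$. ∎

**PROOF OF THEOREM 3.** (i) Monotonicity is clear, and continuity follows from (4.7). If $C=1$, only $A=L$ is feasible, which gives $R_\theta(1)$.

Let $A=L+N$ attain $H_\theta$, and put $\Omega=A'DA$. By (3.4) and the minimax theorem, there is a skew contraction $B$ with $\inf_{\mathscr A}q_B=H_\theta$. Since $q_B(A)\le G(A)=H_\theta$, it follows that $A$ minimizes $q_B$ on $\mathscr A$ and that $\operatorname{tr}B'\Omega=\|\Omega\|_1$.

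Write $\Omega=\sum\lambda_ix_iy_i'$ for a singular value decomposition with all $\lambda_i>0$. The last equality forces $By_i=x_i$ and $B'x_i=y_i$. Thus $\Omega B'=\sum\lambda_ix_ix_i'$ is nonnegative. Stationarity of $q_B$ gives a matrix $\Lambda$ with

$$
A+DAB'=L\Lambda. \tag{4.8}
$$

Multiplying by $A'$, we find

$$
\Lambda=A'A+\Omega B'\ge I+N'N,\qquad\operatorname{tr}\Lambda=H_\theta. \tag{4.9}
$$

Put $\nu=\|N\|^2$, and choose a unit vector $h$ with $\|Nh\|^2=\nu$. By (4.8),

$$
DAB'h=L(\Lambda-I)h-Nh ,
$$

and the two terms on the right are orthogonal. By (4.9), $|(\Lambda-I)h|\ge\nu$. Therefore

$$
\nu^2+\nu\le\|DAB'h\|^2\le\|A\|^2=1+\nu .
$$

So $\nu\le1$, and $C_\theta\le2$.

(ii) We have $C_\theta=1$ exactly when $L$ minimizes $G$ on $\mathscr A$. Put $\Omega_0=L'DL$. By the preceding argument and the convexity of $q_B$, this holds exactly when there is a skew contraction $B$ such that $\operatorname{tr}B'\Omega_0=\|\Omega_0\|_1$ and $DLB'$ has range in $\mathscr T$.

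The trace condition implies that the range of $B'$ contains the range of $\Omega_0$. The polar factor of $\Omega_0$ satisfies the trace condition and has exactly that range. Let $\mathscr T_1$ be the range of $L\Omega_0$, which is the projection of $D\mathscr T$ on $\mathscr T$. The criterion is thus $D\mathscr T_1\subset\mathscr T$.

If the criterion holds, then $D\mathscr T_1\subset\mathscr T_1$, and $\operatorname{Im}\langle\cdot,\cdot\rangle$ vanishes on $\mathscr T\ominus\mathscr T_1=L\ker\Omega_0$. Conversely, suppose $\mathscr T$ splits as stated. By skewness, $D$ maps the second summand into the orthogonal complement of $\mathscr T$. So $\mathscr T_1$ lies in the first summand, and $D\mathscr T_1\subset\mathscr T$.

(iii) Rotate coordinates so that $\Omega_0$ is block diagonal, with zero blocks of size one and skew blocks of size two. The trace norm of a matrix is at least the sum of the trace norms of its diagonal blocks. Hence $G(A)$ is at least the sum of its values on the corresponding groups of columns. A block of size one contributes at least 1.

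In a block of size two, label the vectors so that $\langle e_1,e_2\rangle=i\beta$ with $\beta>0$. Put $e_\pm=e_1\pm ie_2$ and $a_\pm=a_1\pm ia_2$. Then

$$
G(a_1,a_2)=\max\|a_\pm\|^2,\qquad\|e_\pm\|^2=2(1\mp\beta),\qquad(a_+,e_+)+(a_-,e_-)=4 .
$$

It follows that

$$
G(a_1,a_2)\ge\frac{16}{(\|e_+\|+\|e_-\|)^2}=\frac4{1+(1-\beta^2)^{1/2}}. \tag{4.10}
$$

The vectors $v_1=ie_2+\beta e_1$ and $v_2=\beta e_2-ie_1$ are orthogonal to each other and to $\mathscr T$. Each has squared length $1-\beta^2$. If $\|N\|\le s$, then

$$
(a_-,e_-)=2(1+\beta)-(a_1-e_1,v_1)-(a_2-e_2,v_2)\ge2(1+\beta)-2s(1-\beta^2)^{1/2}.
$$

Consequently

$$
\|a_-\|\ge2^{1/2}\big[(1+\beta)^{1/2}-s(1-\beta)^{1/2}\big]. \tag{4.11}
$$

At $s^*=\beta/(1+(1-\beta^2)^{1/2})$, the square of the right side equals the bound (4.10). The two bounds together prove (2.5).

If $\rho_\theta$ has rank one, $V$ is a complex subspace, so $v_1,v_2\in V$. In each block with $0<\beta<1$, take

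$$
a_j=e_j+s(1-\beta^2)^{-1/2}v_j,\qquad s=\min\{(C-1)^{1/2},s^*\}.
$$

In the other blocks take $a_j=e_j$. Distinct blocks are complex-orthogonal, so $G$ is additive over them and $\|N\|^2\le C-1$. Direct calculation gives

$$
\|a_\pm\|^2=2\big[(1\mp\beta)^{1/2}\pm s(1\pm\beta)^{1/2}\big]^2 .
$$

Since $s\le s^*$, we have $\|a_+\|\le\|a_-\|$. This gives equality in (2.5).

(iv) By (iii) with $C=2$, $H_\theta\ge\sum2/(1+(1-\beta_j^2)^{1/2})$. Compare this with $R_\theta(1)$ term by term, using

$$
(1+\beta)(1+(1-\beta^2)^{1/2})\le(1+2^{-1/2})^2 .
$$

Sharpness of both constants is shown by Example 3. ∎

**PROOF OF THEOREM 4.** In the classical theory, asymptotic linearity of efficient estimators (compare Hájek (1972)) extends to nearby distributions by contiguity. Here we extend it by analytic continuation.

Let $A=L+N$, $B$ and $\Lambda$ be as in (4.8), and let $R^*$ be the value of (2.6). Fix $w\in\mathscr T\oplus W$ and a prior $p_\tau$ as in (4.2). Consider the points

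$$
x=h+zw,\qquad h\in\operatorname{supp}p_\tau,\quad z\in\mathbb C,\quad|z|\le2 .
$$

They form a bounded subset of a finite-dimensional subspace of $V\oplus W$. Choose $c$ larger than their norms and form $S$ as in (4.1). All terms $o(1)$ below are uniform in $h$ and $z$. By (4.1) and the remark following it,

$$
\operatorname{tr}\Sigma(x)+|m(x)-L'x|^2\le
\begin{cases}R^*+(C-1)\|(zw)^\perp\|^2+o(1),&|z|\le2,\\ H_\theta+o(1),&z\text{ real}.\end{cases} \tag{4.12}
$$

In the notation of Proposition 2, put $\tilde a_j=a_j-\langle\phi,a_j\rangle\phi$, so that $\tilde a_j\to a_j$. Define

$$
\varepsilon(x)=q_B(\xi-\iota\tilde a)+|m(x)-A'x|^2 .
$$

Note that $A'x-L'x=N'(zw)$. By (3.5) and (4.12), for large $n$ the function $\varepsilon$ is bounded by a constant which does not depend on $\tau$.

*Real $z$.* In this case $A'x=L'x$. Expanding the quadratic form gives

$$
q_B(\xi-\iota\tilde a)=q_B(\xi)-2\sum_j(u_j,y_j)+H_\theta+o(1),\qquad y_j=a_j-i\sum_lB_{jl}a_l .
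$$

The vector $y_j$ lies in $V\oplus W$. The projection of $-ia_l$ on $V$ is $Da_l$, so (4.8) shows that $(y_j)_V=\sum_l\Lambda_{lj}e_l$. By (3.6),

$$
\sum_j(u_j,y_j)=\sum_{j,l}\Lambda_{lj}\,\partial_{e_l}m_j(x)+o(1).
$$

Integrate over $h$. By (4.12) and the integration by parts in (3.7), the integral is $\operatorname{tr}\Lambda+O(\tau^{-1/2})+o(1)$. Now $\operatorname{tr}\Lambda=H_\theta$ and $q_B(\xi)\le\operatorname{tr}\Sigma$. The second line of (4.12) therefore yields

$$
\int\varepsilon(h+zw)\,p_\tau(dh)\le O(\tau^{-1/2})+o(1),\qquad-1\le z\le1. \tag{4.13}
$$

*Continuation to $z=i$.* With $\chi=\psi+x/2n^{1/2}$, define

$$
\Xi_j(x)=\big(M_j-\tfrac12\langle a_j,x\rangle\big)\chi^{\otimes n}-n^{-1/2}\sum_{r=1}^n\chi^{\otimes(r-1)}\otimes a_j\otimes\chi^{\otimes(n-r)} .
$$

This is a polynomial in $z$. Since $n^{1/2}\langle\phi,a_j\rangle\to\frac12\langle x,a_j\rangle$,

$$
\|\chi\|^{-n}\,\Xi_j(x)=\xi_j-\iota\tilde a_j+(m_j(x)-(a_j,x))\Phi+o(1).
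$$

The vector $\Phi$ is complex-orthogonal to $\xi_j-\iota\tilde a_j$, and $\|\chi\|^{2n}\to\exp(\|x\|^2/4)$. Hence the function

$$
Q_n(z)=\int q_B\Big(e^{-\|h\|^2/8-z\langle h,w\rangle/4}\,\Xi(h+zw)\Big)\,p_\tau(dh)
$$

satisfies

$$
Q_n(z)=e^{|z|^2\|w\|^2/4}\int\varepsilon(h+zw)\,p_\tau(dh)+o(1).
$$

The function $Q_n$ is the squared norm of a holomorphic function with values in a Hilbert space. So $\log Q_n$ is subharmonic, unless $Q_n$ vanishes identically. Apply the two-constants theorem to the disc $|z|<2$ slit along $[-1,1]$. It gives a universal $\lambda\in(0,1)$ such that

$$
Q_n(i)\le\big(\max_{[-1,1]}Q_n\big)^{\lambda}\big(\max_{|z|\le2}Q_n\big)^{1-\lambda}.
$$

By (4.13) and the bound on $\varepsilon$,

$$
\lim_{\tau\to\infty}\limsup_n\int|m(h+iw)-A'(h+iw)|^2\,p_\tau(dh)=0 .
$$

Combining this with the first line of (4.12) gives

$$
|N'(iw)|^2\le R^*+(C-1)\|(iw)^\perp\|^2 .
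$$

Replace $w$ by large multiples of itself. It follows that $|N'v|^2\le(C-1)\|v\|^2$ for all $v$ in the closure $V_1$ of $\{(iw)^\perp:w\in\mathscr T\oplus W\}$.

*The remaining directions.* Let $V_2=(V\ominus\mathscr T)\ominus V_1$. A vector $v\in V\ominus\mathscr T$ belongs to $V_2$ exactly when $iv$ is orthogonal to $\mathscr T\oplus W$. Since $V\oplus W$ is complex, this means $iv\in V\ominus\mathscr T$. Thus $V_2$ is a complex subspace.

Remove from $A$ its projection on $V_2$, and call the result $A_1$. Then $A_1\in\mathscr A$, $Z(A_1)\le Z(A)$ and $\|A_1\|^2\le C$. Hence $R_\theta(C)\le G(A_1)\le H_\theta$, which is the assertion. ∎

**PROOF OF THEOREM 5.** The upper bound follows from Theorem 2. As in the proof of Theorem 1, the minimax theorem gives

$$
J_\theta(b)=\min_{A\in\mathscr A}\,[G(A)+b^2\|N\|^2]=\sup_{\operatorname{tr}\Gamma\le b^2}f(\Gamma). \tag{4.14}
$$

By (4.2), $K_\theta^-(b)\ge f(\Gamma_p)$ for every regular prior $p$ supported in the ball of radius $b$ in $V\ominus\mathscr T$. For $b>0$, this is seen by first contracting $p$ slightly, so that the states $\sigma_n(x)$ obey the restriction for large $n$. For $b=0$, use the model states mentioned after (4.1).

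Let $\Gamma$ have positive eigenvalues $\gamma_i$ with $\sum\gamma_i\le b^2/\pi^2$. In the corresponding coordinates, take the product of the densities $l_i^{-1}\cos^2(\pi v_i/2l_i)$ on $[-l_i,l_i]$, where $l_i=\pi\gamma_i^{1/2}$ (compare Bickel (1981)). This prior is supported in the ball and has $\Gamma_p=\Gamma$. Hence $K_\theta^-(b)\ge J_\theta(b/\pi)$.

The other lower bound uses the idea of Pinsker (1980). Since $J_\theta\le2k$, we may assume that $k$ is large and $b>0$. Let $\operatorname{tr}\Gamma\le b^2$ and $m=\lceil k^{3/4}\rceil$. Obtain $\Gamma_0$ by setting the $m$ largest eigenvalues of $\Gamma$ to zero, so that $\|\Gamma_0\|\le b^2/m$. We claim that

$$
f(\Gamma)\le f(\Gamma_0)+24m. \tag{4.15}
$$

Let $A=L+N$ attain $f(\Gamma_0)$, and let $h$ be a unit vector with $\|Nh\|=\|N\|$. Replace $N$ by $N(I-hh')$. This does not increase $\operatorname{tr}N'\Gamma_0N$, and it lowers $\operatorname{tr}A'A$ by $\|A\|^2-1$. The compression of $A'DA$ to the complement of $h$ is unchanged. The new row and column together have trace norm at most $2\|A\|$. Minimality therefore implies $\|A\|^2-1\le2\|A\|$, so $\|A\|^2<6$.

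Now remove from $A$ its projection on the deleted eigenvectors. The penalty of the new map under $\Gamma$ equals that of $A$ under $\Gamma_0$, and $\operatorname{tr}A'A$ does not increase. The matrix $A'DA$ changes by a matrix of rank at most $2m$ and norm at most 12. This proves (4.15).

Put $\epsilon=m^{-1/3}$ and $\Gamma_1=(1-2\epsilon)\Gamma_0$. Let $p$ be proportional to the $N(0,\Gamma_1)$ density times $\varphi^2(\|v\|^2)$. Here $\varphi$ is one up to $(1-\epsilon)b^2$, zero beyond $b^2$, and linear between. Under the normal law, $\|v\|^2$ has variance at most $2b^4/m$. By Chebyshev's inequality, the normalizing integral is at least $1-2\epsilon$. Differentiating $p^{1/2}$ gives

$$
\begin{aligned}
(1-2\epsilon)^{1/2}(w,I_pw)^{1/2}&\le(w,\Gamma_1^{-1}w)^{1/2}+\frac4{\epsilon b^2}(w,\Gamma_1w)^{1/2}\\
&\le(1+4\epsilon^2)(w,\Gamma_1^{-1}w)^{1/2}.
\end{aligned}
$$

Thus $\Gamma_p\ge(1-O(\epsilon))\Gamma_0$, with a universal constant. Therefore

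$$
K_\theta^-(b)\ge f(\Gamma_0)-O(\epsilon k)\ge f(\Gamma)-O(k^{3/4}).
$$

Apply (4.14). ∎

**PROOF OF THEOREM 6.** Take $\psi=\rho^{1/2}$. The map $v\to\hat v=v\psi^*+\psi v^*$ is a bijection from $V$ onto the traceless self-adjoint matrices, and $\sigma[sv]=\rho+s\hat v+O(s^2)$. Write $g(\hat v)=(v,Qv)$ with $Q$ positive definite.

Given $F:R^k\to V$ with $F'QF=I$, consider the model $\rho_t=\rho+\widehat{Ft}$. Restrict $t$ to so small a ball that $\ell(\rho_t,\sigma)\ge g(\rho_t-\sigma)/2$ for all $\sigma$ near $\rho$. Uniformly for bounded $h\in R^k$ and $x\in V$,

$$
4n\,\ell(\rho_{h/2n^{1/2}},\sigma_n(x))\to|h-F'Qx|^2+(x,Qx)-|F'Qx|^2 .
$$

For bounded $x$, sufficiently large values of $|h|$ incur more loss than $h=0$. They can therefore be discarded as in (4.1). Apply Proposition 3 with $A_0=QF$ and $\Gamma_p=\tau I$ on $V$, and let $\tau\to\infty$. It follows that the left side of (2.8) is at least $G(QF)$.

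If $F'A=I$ and $A$ has columns $X_j\psi$, then $\frac12\operatorname{tr}\rho_tX_j=t_j$. Use Proposition 4 and project the outcome on an arbitrarily small fixed ball about zero. This shows that the right side of (2.8) is at most $\min\{G(A):F'A=I\}$. It remains to choose $F$ so that $QF$ does not attain this minimum.

If $Q$ is not a multiple of the identity, take $k=1$ and let $F$ be a vector which is not an eigenvector of $Q$. Then $G(A)=\|A\|^2$. The unique minimizer is parallel to $F$, whereas $QF$ is not.

If $Q$ is a multiple of the identity, rescale so that $Q=I$. Since $\rho$ is not a multiple of the identity, $D\ne0$, and $\dim V\ge3$. Choose a unit vector $e_1$ with $De_1\ne0$, and a unit vector $v$ orthogonal to both $e_1$ and $De_1$. Let $F$ have columns

$$
e_1\quad\text{and}\quad e_2=2^{-1/2}(De_1/\|De_1\|+v).
$$

Then $F'DF$ is invertible and $De_1$ is not in the range of $F$. By the criterion in the proof of Theorem 3(ii), $F$ is not a minimizer. ∎

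**PROOF FOR EXAMPLE 1.** If $k=1$, the skew matrix $L'DL$ is zero. If the states commute, choose a common eigenbasis. The derivative of $\operatorname{tr}\rho_tX$ depends only on the diagonal of $X$. So each $e_j$ lies in the closure of the vectors $X\psi$ with $X$ diagonal, where $\langle\cdot,\cdot\rangle$ is real. In both cases $G(L)=k$, while $G\ge k$ on $\mathscr A$. ∎

**PROOF FOR EXAMPLE 2.** Write $\rho_\theta=(1+r\tau_3)/2$, where $\tau_1,\tau_2,\tau_3$ are Pauli matrices. The vectors

$$
v_1=\tau_1\psi,\qquad v_2=\tau_2\psi,\qquad v_3=(1-r^2)^{-1/2}(\tau_3-r)\psi
$$

form an orthonormal basis of $V$, with $(v_1,Dv_2)=r$ and $Dv_3=0$. After a rotation in the plane of $v_1,v_2$, we may take $e_1=v_1$ and $e_2=v_2\cos\alpha+v_3\sin\alpha$. Every $A\in\mathscr A$ has columns $e_j+s_j(v_3\cos\alpha-v_2\sin\alpha)$. Then $\|N\|^2=s_1^2+s_2^2$ and

$$
G(A)=2+s_1^2+s_2^2+2r|\cos\alpha-s_2\sin\alpha| .
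$$

The constrained minimum has $s_1=0$ and $s_2=s$ as stated. ∎

**PROOF FOR EXAMPLE 3.** The two derivative vectors are orthonormal for the real inner product, and their complex inner product is $i\beta$. Hence $\beta_1=\beta_2=\beta$. The formulas follow from equality in (2.5) and the identity $1+(s^*)^2=2/(1+(1-\beta^2)^{1/2})$. ∎

## REFERENCES

ARTHURS, E. and KELLY, J. L. (1965). On the simultaneous measurement of a pair of conjugate observables. *Bell System Tech. J.* **44** 725–729.

BĂDESCU, C. and O'DONNELL, R. (2021). Improved quantum data analysis. *Proc. 53rd ACM Symp. Theory of Computing* 1398–1411.

BERAN, R. (1980). Asymptotic lower bounds for risk in robust estimation. *Ann. Statist.* **8** 1252–1264.

BERAN, R. (1981). Efficient robust estimates in parametric models. *Z. Wahrsch. Verw. Gebiete* **55** 91–108.

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

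BURES, D. (1969). An extension of Kakutani's theorem on infinite product measures to the tensor product of semifinite $w^*$-algebras. *Trans. Amer. Math. Soc.* **135** 199–212.

CAROLLO, A., SPAGNOLO, B., DUBKOV, A. A. and VALENTI, D. (2019). On quantumness in multi-parameter quantum estimation. *J. Stat. Mech.* 094010.

FUJIWARA, A. and YAMAGATA, K. (2023). Efficiency of estimators for locally asymptotically normal quantum statistical models. *Ann. Statist.* **51** 1159–1182.

GILL, R. D. and GUŢĂ, M. (2013). On asymptotic quantum statistical inference. *IMS Collections* **9** 105–127.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

GREWAL, S., IYER, V., KRETSCHMER, W. and LIANG, D. (2024). Agnostic tomography of stabilizer product states. arXiv:2404.03813.

HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **1** 175–194.

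HAMPEL, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* **69** 383–393.

HAYASHI, M. and MATSUMOTO, K. (2008). Asymptotic performance of optimal state estimation in qubit system. *J. Math. Phys.* **49** 102101.

HOLEVO, A. S. (1982). *Probabilistic and Statistical Aspects of Quantum Theory.* North-Holland, Amsterdam.

KAHN, J. and GUŢĂ, M. (2009). Local asymptotic normality for finite dimensional quantum systems. *Comm. Math. Phys.* **289** 597–652.

LAHIRY, S. and NUSSBAUM, M. (2024). Minimax estimation of low-rank quantum states and their linear functionals. *Bernoulli* **30** 610–635.

MATSUMOTO, K. (2002). A new approach to the Cramér–Rao-type bound of the pure-state model. *J. Phys. A* **35** 3111–3123.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

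SION, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

SUZUKI, J. (2016). Explicit formula for the Holevo bound for two-parameter qubit-state estimation problem. *J. Math. Phys.* **57** 042201.

SUZUKI, J. (2019). Information geometrical characterization of quantum statistical models in quantum estimation theory. *Entropy* **21** 703.

TSANG, M., ALBARELLI, F. and DATTA, A. (2020). Quantum semiparametric estimation. *Phys. Rev. X* **10** 031023.

UHLMANN, A. (1976). The "transition probability" in the state space of a $*$-algebra. *Rep. Math. Phys.* **9** 273–279.

YAMAGATA, K., FUJIWARA, A. and GILL, R. D. (2013). Quantum local asymptotic normality based on a new quantum likelihood ratio. *Ann. Statist.* **41** 2197–2217.

YANG, Y., CHIRIBELLA, G. and HAYASHI, M. (2019). Attaining the ultimate precision limit in quantum state estimation. *Comm. Math. Phys.* **368** 223–293.
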